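# A KANTOROVICH-TYPE THEOREM FOR NEWTON AND NEWTON–RICHARDSON METHODS ON POLYNOMIAL SYSTEMS WITH RANDOM SIGNS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a semilocal convergence theorem for systems $y=b+G(y)$ of $N$ polynomial equations of bounded degree, in which the coefficients of $G$ have prescribed sizes and independent random signs. The system may be sparse and inhomogeneous, provided that no unknown carries more than an inverse polylogarithmic share of the variance allotted to an equation. We replace the classical majorant by a mean-square majorant. If it has a supersolution with a fixed margin and $N$ is large, then with high probability the system has a real solution, and Newton's method and all its inexact versions with Richardson inner iterations converge to it from the origin. We also find the even moments of this solution and prove a converse for fixed finite numbers of inner steps. For a quadratic Hammerstein system with forcing $\beta$, the criterion is $\beta<0.325\ldots$, whereas Kantorovich's criterion in any $\ell^p$ norm forces $\beta\to0$. For a dense Gaussian matrix, this constant is the exact threshold for solvability in a specified ball.

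2020 *Mathematics Subject Classification*: 65H10, 60H25, 47J25, 05A15.

*Key words and phrases*: inexact Newton method, semilocal convergence, majorant, random signs, Lagrange inversion.

## 1. Introduction

We consider the equation

$$F(x)=0,\tag{1.1}$$

where $F:\mathbb R^N\to\mathbb R^N$ is smooth and $N$ is large. An inexact Newton method [7] computes

$$x_{n+1}=x_n+s_n,\qquad F'(x_n)s_n=-F(x_n)+r_n.\tag{1.2}$$

The choice $r_n=0$ gives Newton's method. Xu, Xiao and Liu [16] studied (1.2) under the residual control

$$\|F'(x_0)^{-1}r_n\|\le\eta_n\|F'(x_0)^{-1}F(x_n)\|^2\tag{1.3}$$

and Wang's weak Lipschitz condition [15]

$$\|F'(x_0)^{-1}(F'(y)-F'(x))\|\le\int_{\|x-x_0\|}^{\|x-x_0\|+\|y-x\|}L(u)\,du.\tag{1.4}$$

Ferreira and Svaiter [10] treated a fixed relative tolerance. Argyros and George [1] proposed to enlarge the convergence domain by estimating $F'$ only on a smaller ball known to contain the iterates.

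For a large system, even a small ball contains points at which many terms of an equation have the same sign. These points can determine $L$, although the iteration has no reason to visit them. We therefore take the restriction further and estimate $F$ and $F'$ only at the points that the method can produce. To describe cancellation, we fix the sizes of the coefficients and choose their signs at random.

Let $x_0=0$ and

$$F(y)=y-b-G(y),\qquad G_i(y)=\sum_{1\le|\mu|\le d}\xi_{i\mu}c_{i\mu}y^\mu.\tag{1.5}$$

Here $\mu$ is a multi-index, and $b_i,c_{i\mu}$ are given real numbers. The $\xi_{i\mu}$ are independent symmetric random variables satisfying, for some $K\ge1$,

$$\mathbb E\xi_{i\mu}^2=1,\qquad \mathbb E\xi_{i\mu}^{2k}\le K^{k-1}(2k-1)!!\quad(k\ge1).\tag{1.6}$$

Random signs and standard normal variables satisfy (1.6) with $K=1$. The Newton equation is solved by $m_n\in\{1,2,\dots,\infty\}$ Richardson steps:

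$$x_{n+1}=x_n-\sum_{0\le l<m_n}G'(x_n)^lF(x_n).\tag{1.7}$$

For $m_n=\infty$ we mean the exact Newton step.

Let $g$ be a standard normal variable. For $q\in[0,\infty)^N$ define

$$h_\mu(q):=\prod_j\mathbb E(b_j+\sqrt{q_j}\,g)^{2\mu_j},\qquad \Phi_i(q):=\sum_{1\le|\mu|\le d}c_{i\mu}^2h_\mu(q).$$

We call $\Phi$ the *mean-square majorant*. Our hypotheses are that some $q\in(0,\infty)^N$ satisfies

$$\Phi_i(q)\le\lambda q_i\quad\text{for each }i,\tag{1.8}$$

$$\sum_{\mu:\,\mu_j>0}c_{i\mu}^2h_\mu(q)\le\varepsilon q_i\quad\text{for each }i,j.\tag{1.9}$$

Condition (1.8) with $\lambda<1$ is the convergence criterion. Condition (1.9) says that no single unknown dominates an equation.

Fix $d$, $K$ and $\lambda<1$, let $N$ be large, and suppose $\varepsilon\le(\log N)^{-4d-5}$. We prove that, with probability at least $1-e^{-\log^2N}$, all the methods (1.7) converge to the same zero of $F$. For these systems and methods, the analysis has the following advantages over [1, 10, 15, 16]:

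(a) The convergence domain can be larger by an unbounded factor, whichever $\ell^p$ norm is used in (1.4). It does not depend on the $\eta_n$ in (1.3).

(b) The error bounds are componentwise, and the even moments of the solution are determined asymptotically.

(c) The criterion has a converse for fixed finite $m_n$. For a dense Gaussian Hammerstein system, it is the exact threshold for the existence of a solution in a specified ball.

We do not prove uniqueness, and we do not treat other inner solvers.

Random systems have been studied from other points of view. Geman and Hwang [11] obtained Gaussian limits for some large systems of random equations. The recursion $q\mapsto\Phi(q)$ is of the type called state evolution, which describes a fixed number of steps of certain matrix iterations; see [3] for non-Gaussian matrices, [13] for sparse ones, and [5] for gradient methods on Gaussian functions. Zeros of rotation invariant Gaussian systems are counted in [4] and computed in [14]. Our problem requires control of infinitely many steps, and of inverse Jacobians at points that depend on all the coefficients. Neither rotation invariance nor a density is available.

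Three ideas in the proof are borrowed. Newton iterates are partial sums of a tree series [9]. A random tree series can be truncated at high order and completed by a contraction argument [8]. Powers of a sign-symmetric matrix can be estimated by counting even directed graphs [6]. The step that yields the threshold $\lambda=1$ is the moment identity (2.5), which we derive from Good's inversion formula [12].

Section 2 contains the convergence analysis and its converse. Section 3 treats special cases and applications.

## 2. Semilocal convergence

Define

$$t_0:=0,\quad t_{n+1}:=\Phi(t_n),\qquad e_0:=0,\quad e_{n+1}:=\min\{2e_n+1,\ e_n+m_n\}.$$

The components of $\Phi$ are polynomials with nonnegative coefficients, so the vectors $t_n$ are nondecreasing. If (1.8) holds with $\lambda\le1$, they converge to the least fixed point $t^*\le q$ of $\Phi$. If $\Phi$ has no nonnegative fixed point, they are unbounded. Also $e_n\ge n$, and $e_n=2^n-1$ for Newton's method.

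For comparison, we recall the deterministic result.

**THEOREM 2.1** ([15]). *Let $L$ be positive and nondecreasing, with $\int_0^{r_0}L(u)\,du=1$. Suppose that (1.4) holds for $\|x-x_0\|+\|y-x\|\le r_0$, and that*

$$\|F'(x_0)^{-1}F(x_0)\|\le\int_0^{r_0}uL(u)\,du.$$

*Then Newton's method converges to a zero of $F$ within distance $r_0$ of $x_0$.*

In the rest of this section, $u_i:=b_i^2+q_i$ and $\|y\|:=\max_i|y_i|/\sqrt{u_i}$. Our main result is the following.

**THEOREM 2.2.** *Let $d\ge2$, $K\ge1$ and $0<\sqrt\lambda<\rho<1$. There are $C$ and $N_0$, depending only on these numbers, with the following property. Suppose that $N\ge N_0$ and that the system (1.5) satisfies (1.6), (1.8) and (1.9) with*

$$\varepsilon\le(\log N)^{-4d-5}.$$

*Then, on an event $\mathcal E$ of probability at least $1-e^{-\log^2N}$, the map $F$ has a zero $x^*\in\mathbb R^N$ with $F'(x^*)$ invertible. On $\mathcal E$, for every sequence $\{m_n\}$, the method (1.7) is well defined, each $G'(x_n)$ has spectral radius less than $1$, and*

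$$\|x_n-x^*\|\le C(\log N)\,\rho^{e_n}\quad\text{for each }n=0,1,2,\dots.\tag{2.1}$$

A diagonal change of variables preserves (1.7) and the hypotheses. Using also the symmetry of the $\xi_{i\mu}$, we assume in all proofs of this section that

$$u_i=1,\qquad b_i\ge0,\qquad c_{i\mu}\ge0.$$

Then $h_\mu(q)\ge1$ by Jensen's inequality. Put $a_{i0}:=b_i$, and $a_{i\mu}:=\xi_{i\mu}c_{i\mu}$ for $\mu\ne0$. Every monomial in the $a_{i\mu}$ has a nonnegative expectation, which is nondecreasing in $b$.

A *tree of type $i$* consists of a root with a label $(i,\mu)$, $0\le|\mu|\le d$, and, for each $j$, an ordered list of $\mu_j$ trees of type $j$. All trees are finite. A node is a *leaf* if $\mu=0$ and is *inner* otherwise. For a multi-index $\nu\ne0$, a *$\nu$-forest* consists of an ordered list of $\nu_j$ trees of type $j$ for each $j$.

The *content* $\kappa=(\kappa_{i\mu})$ of a forest $\tau$ records how often each label occurs. Let $|\tau|$ be the number of inner nodes, and set

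$$X_\tau:=\prod_{i,\mu}a_{i\mu}^{\kappa_{i\mu}},\qquad w_\kappa:=\prod_i b_i^{2\kappa_{i0}}\prod_{i,\,\mu\ne0}c_{i\mu}^{2\kappa_{i\mu}}.$$

Put $T(y):=b+zG(y)$. The equation $y=T(y)$ has a unique formal power series solution,

$$x_i^*(z)=\sum_{\tau\text{ of type }i}X_\tau z^{|\tau|}.$$

A *batch* is a nonempty set consisting either of all roots of one type, or of all children of one type of a given node. A forest is *simple* if no two batches have the same type. This depends only on $\nu$ and the content, so we also speak of simple contents. With $(-1)!!=1$, define

$$\omega(k,l):=\frac{(2k-1)!!}{(2k-2l-1)!!},\qquad W_\tau:=w_\kappa\prod_{\text{batches}}\omega(k,l),$$

where $k$ is the size of the batch and $l$ is the number of its inner nodes. The binomial theorem gives

$$\sum_{l=0}^k\binom kl\omega(k,l)q_j^lb_j^{2(k-l)}=\mathbb E(b_j+\sqrt{q_j}\,g)^{2k}.\tag{2.2}$$

Give a single leaf height $0$. By (2.2) and induction, the sum of $W_\tau$ over trees of type $i$ with height between $1$ and $n$ is $t_{n,i}$. Likewise, the sum over $\nu$-forests of height at most $n$ is $h_\nu(t_n)$.

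**LEMMA 2.3.** *Suppose that (1.6), (1.8) and (1.9) hold, with any $\lambda>0$. Let $V\ge|\nu|+dn$ and $\varepsilon':=\varepsilon V(2KV)^d$. Let $\sigma$ range over $2\nu$-forests and $\tau$ over $\nu$-forests.*

(i) *$\mathbb EX_\sigma=0$ unless $\sigma$ has content $2\kappa$, where $\kappa$ is the content of a $\nu$-forest. If $\kappa$ is simple, then*

$$\sum_{\sigma\text{ of content }2\kappa}\mathbb EX_\sigma=\sum_{\tau\text{ of content }\kappa}W_\tau.$$

(ii) *We have*

$$\sum_{|\tau|=n}W_\tau\le h_\nu(q)\lambda^n,\qquad \sum_{|\sigma|=2n}\mathbb EX_\sigma\le h_\nu(q)(\lambda+\varepsilon')^n.$$

*The nonsimple $\kappa$ contribute at most $n\varepsilon'h_\nu(q)(\lambda+\varepsilon')^{n-1}$ to either sum.*

*Proof.* For an array $\kappa$ of nonnegative integers, put

$$k_i:=\sum_\mu\kappa_{i\mu},\qquad l_i:=k_i-\kappa_{i0},\qquad k_{ij}:=\sum_\mu\kappa_{i\mu}\mu_j.$$

Every node is a root or a child, so the content of a $\nu$-forest satisfies

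$$k_j=\nu_j+\sum_i k_{ij}\quad\text{for each }j.\tag{2.3}$$

We claim that, whenever (2.3) holds, the number of $\nu$-forests with content $\kappa$ is

$$\mathcal N_\nu(\kappa)=\det\Big(\delta_{ij}-\frac{k_{ij}}{k_i}\Big)\prod_i\frac{k_i!}{\prod_\mu\kappa_{i\mu}!},\tag{2.4}$$

where only types with $k_i>0$ are retained.

Treat the $a_{i\mu}$ as indeterminates and let $P_i(y):=\sum_\mu a_{i\mu}y^\mu$. Good's formula [12] states that the formal solution of $y_i=z_iP_i(y)$ satisfies

$$\Big[\prod_i z_i^{k_i}\Big]y^\nu=\Big[\prod_i y_i^{k_i}\Big]\,y^\nu\det\Big(\delta_{ij}-\frac{y_j\partial_jP_i}{P_i}\Big)\prod_iP_i^{k_i},$$

where brackets extract coefficients. Move $P_i^{k_i}$ into row $i$. The entries of that row become $\delta_{ij}P_i^{k_i}-k_i^{-1}y_j\partial_j(P_i^{k_i})$. The coefficient of $\prod_\mu a_{i\mu}^{\kappa_{i\mu}}$ in this entry is

$$\Big(\delta_{ij}-\frac{k_{ij}}{k_i}\Big)\frac{k_i!}{\prod_\mu\kappa_{i\mu}!}\prod_r y_r^{k_{ir}}.$$

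Different rows involve different indeterminates, so (2.3) gives (2.4).

If $\mathbb EX_\sigma\ne0$, every inner label occurs in $\sigma$ an even number of times. By (2.3) for $2\nu$, so does every leaf label. Thus $\sigma$ has content $2\kappa$, and $\kappa$ satisfies (2.3). The determinant in (2.4) is the same for $\kappa$ and $2\kappa$. Hence $\mathcal N_\nu(\kappa)>0$, and the relation $(2k)!/k!=2^k(2k-1)!!$ yields

$$\sum_{\sigma\text{ of content }2\kappa}\mathbb EX_\sigma=\mathcal N_\nu(\kappa)\,w_\kappa\prod_i\omega(k_i,l_i)\prod_{i,\,\mu\ne0}\frac{\mathbb E\xi_{i\mu}^{2\kappa_{i\mu}}}{(2\kappa_{i\mu}-1)!!}.\tag{2.5}$$

In a simple forest, each type present forms one batch and no inner label is repeated. This proves (i).

For (ii), build a $\nu$-forest as follows. Create the roots and declare each a leaf or inner. At every subsequent step, take the earliest inner node that has no label, choose its $\mu$, create its children in order of type, and declare each a leaf or inner. Each forest $\tau$ arises in exactly one way, in $|\tau|$ steps. Call a node *late* if its batch is not the first of its type, and let $s(\tau)$ be the number of late nodes.

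Let $|\tau|=n$, so that $\tau$ has at most $V$ nodes. Each repetition of an inner label creates a late node. Hence the last product in (2.5) is at most $K^{s(\tau)}$. If the first batch of type $i$ has $k$ nodes, of which $l$ are inner, then $k_i-l_i\ge k-l$, and so

$$\omega(k_i,l_i)\le\omega(k,l)(2V)^{k_i-k}.$$

Since $\omega\ge1$, we obtain

$$\sum_{\sigma\text{ of content }2\kappa}\mathbb EX_\sigma\le\sum_{\tau\text{ of content }\kappa}W_\tau(2KV)^{s(\tau)}.\tag{2.6}$$

Now distribute $W_\tau$ over the construction. When a batch of type $j$ is created, with $k$ nodes of which $l$ are inner, multiply by $\omega(k,l)q_j^lb_j^{2(k-l)}$. When an inner node receives the label $(i,\mu)$, multiply by $c_{i\mu}^2/q_i$. In a completed forest the powers of $q$ cancel, leaving $W_\tau$.

By (2.2), the choices for the roots have total weight $h_\nu(q)$. The choices at any one step have total weight $\Phi_i(q)/q_i\le\lambda$. This gives the first bound.

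A step creates a late node only if $\mu$ involves one of the at most $V$ types already present. By (1.9), these choices have total weight at most $V\varepsilon$, and each creates at most $d$ late nodes. After inserting the factor $(2KV)^{s(\tau)}$, they have total weight at most $\varepsilon'$, while the other choices have total weight at most $\lambda$. Together with (2.6), this gives the second bound. A nonsimple forest has at least one step that creates a late node, and there are $n$ possible positions for that step. This proves the last assertion. ∎

For series in $z$ whose coefficients are polynomials in the indeterminates $a_{i\mu}$, write $U\ll U'$ if all coefficients of $U'-U$ are nonnegative. For vectors and matrices this is meant entrywise. Let $x_n(z)$ be the iterates (1.7) with $zG$ in place of $G$, and put $A_n:=zG'(x_n(z))$. These are well defined formal series because $A_n=O(z)$.

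**LEMMA 2.4.** *For every sequence $\{m_n\}$ and every $n$,*

$$0\ll x_n\ll T(x_n)\ll x_{n+1}\ll x^*,\qquad x^*-x_n=O(z^{e_n}).$$

*Moreover, for all $i,j,k,l$,*

$$0\ll b_j[z^k](A_n^l)_{ij}\ll(dk+1)[z^k]x_i^*.\tag{2.7}$$

*Proof.* Suppose $0\ll x_n\ll T(x_n)$ and $x_n\ll x^*$, as is true for $n=0$. The inner iterates

$$y^{(m)}:=x_n+\sum_{l<m}A_n^l(T(x_n)-x_n)$$

increase with $m$, and $y^{(1)}=T(x_n)$. Taylor's formula, all of whose terms are nonnegative here, gives

$$y^{(m)}\ll y^{(m+1)}=T(x_n)+A_n(y^{(m)}-x_n)\ll T(y^{(m)}).$$

Induction on $m$ now gives $y^{(m)}\ll x^*$. Each coefficient stabilizes as $m\to\infty$, so these relations also hold for $m=\infty$. This completes the induction on $n$.

With $A_n^\infty:=0$, the relation $x^*=T(x^*)$ gives

$$x^*-x_{n+1}=A_n^{m_n}(x^*-x_n)+\sum_{l<m_n}A_n^l\big[T(x^*)-T(x_n)-A_n(x^*-x_n)\big].\tag{2.8}$$

By induction, the two terms vanish to orders at least $e_n+m_n$ and $2e_n+1$.

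Finally,

$$A_n^l\ll\sum_{r\ge0}(zG'(x^*))^r=\partial x^*/\partial b.$$

A tree with $k$ inner nodes has at most $dk+1$ leaves, which proves (2.7). ∎

*Proof of Theorem 2.2.* Throughout, $N$ is sufficiently large in terms of $d,K,\lambda,\rho$. Fix $\lambda_1,R_*,R$ with

$$\lambda<\lambda_1<\rho^2,\qquad 1/\rho<R_*<R<\lambda_1^{-1/2}.$$

Set $Q:=N^{2d+2}$, $\gamma:=1/(\rho R_*)$ and $p:=\lceil\log^2N\rceil$. Let $n_0$ be the least integer with $\gamma^{n_0}\le Q^{-5}$. Put

$$\theta:=(R_*/R)^{1/(2n_0+1)},\qquad R_j:=R\theta^j,$$

and let $M$ be the least integer with $\theta^M\le Q^{-4}$. Then $n_0$ has order $\log N$ and $M$ has order $\log^2N$.

*Step 1: coefficients of degree at most $M$.* Temporarily replace each $b_i$ by $(b_i^2+N^{-2})^{1/2}$. For $|\mu|\le d$, this multiplies $h_\mu(q)$ by $1+O(N^{-2})$. By (2.2), the new value of $\mathbb E(b_i+\sqrt{q_i}g)^{2r}$ is at most $(2r)^r$.

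Apply Lemma 2.3 to forests whose roots all have type $i$, with $V=p+dpM=O(\log^4N)$. Then $\varepsilon'=O(1/\log N)$, and hence

$$\big(\mathbb E([z^k]x_i^*)^{2r}\big)^{1/(2r)}\le\sqrt{2r}\,\lambda_1^{k/2}\qquad(k\le M,\ 1\le r\le p).\tag{2.9}$$

Monomials have nonnegative expectations. By Lemma 2.4, the same bound therefore holds for $[z^k]x_{n,i}$, for every nonrandom sequence $\{m_n\}$. Since now $b_j\ge1/N$, it holds for $[z^k](A_n^l)_{ij}$ with an extra factor $N(dk+1)$. All these moments are nondecreasing in $b$, so the bounds remain true for the original $b$, which we now restore.

For $n\le n_0$ and $k\le M$, these coefficients depend on $\{m_j\}$ only through the numbers $\min\{m_j,M+1\}$ with $j<n_0$. Also, $[z^k]A_n^l=0$ for $l>M$. Thus there are only $\exp(O(\log N\log\log N))$ different random variables to consider.

Let $\mathcal E$ be the event that each of them has absolute value at most $e$ times its bound for $r=p$, and that all $|\xi_{i\mu}|\le N$. By Markov's inequality, each requirement fails with probability at most $e^{-2p}$. Hence $\mathbb P(\mathcal E)\ge1-e^{-p}$.

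From now on we work on $\mathcal E$, with arbitrary $\{m_n\}$. Let $\hat x_n$ and $\hat B_n$ be the Taylor polynomials of degree $M$ in $z$ of $x_n$ and $(I-wA_n)^{-1}$. For $n\le n_0$ and complex $z,w$ with $|z|\le R$ and $|w|\le1$, we have

$$\|\hat x_n\|\le\Lambda:=\frac{e\sqrt{2p}}{1-R\sqrt{\lambda_1}},\qquad \|\hat B_n\|\le N^3.$$

Condition (1.8) implies $c_{i\mu}\le1$. Counting monomials gives

$$\|T(y)-y\|,\ \|T'(y)\|,\ \|T''(y)\|\le Q\qquad(y\in\mathbb C^N,\ \|y\|\le N,\ |z|\le R).\tag{2.10}$$

*Step 2: the first $n_0$ iterates.* We show that, for $n\le n_0$, the iterate $x_n(z)$ is well defined, holomorphic and bounded by $\Lambda+1$ on $|z|\le R_{2n}$. This is clear for $n=0$. Assume it for some $n\le n_0$.

The matrix $(I-wA_n)\hat B_n-I$ is bounded by $Q^2$ on that disc and vanishes to order at least $M+1$ at $z=0$. By Schwarz's lemma, its norm is at most $Q^2\theta^M\le1/2$ on $|z|\le R_{2n+1}$. On this smaller disc, $I-wA_n$ is therefore invertible for all $|w|\le1$, with inverse bounded by $2N^3\le Q$. In particular, $A_n$ has spectral radius less than $1$. Cauchy's estimate in $w$ gives

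$$\|A_n^l\|\le Q\qquad(l\ge0,\ |z|\le R_{2n+1}).\tag{2.11}$$

Thus $\sum_{l<m_n}A_n^l=(I-A_n^{m_n})(I-A_n)^{-1}$ has norm at most $2Q^2$. If $n<n_0$, it follows from (2.10) that $x_{n+1}$ is holomorphic on this disc and $\|x_{n+1}-\hat x_{n+1}\|\le Q^4$. A second use of Schwarz's lemma bounds this difference by $Q^4\theta^M\le1$ on $|z|\le R_{2n+2}$. The induction is complete.

*Step 3: the remaining iterates.* Put $y:=x_{n_0}$ and $A:=A_{n_0}$. On $|z|\le R_*=R_{2n_0+1}$, the functions $A^l$ and $T(y)-y$ are bounded by $Q$. They vanish at $0$ to orders at least $l$ and $n_0$. Hence, for $|z|\le1/\rho$,

$$\|A^l\|\le Q\gamma^l,\qquad \|T(y)-y\|\le Q^{-4}.$$

Fix such a $z$ and define $|v|_*:=\sup_{l\ge0}\gamma^{-l}\|A^lv\|$. Then

$$\|v\|\le|v|_*\le Q\|v\|,\qquad |A|_*\le\gamma,\qquad |T(y)-y|_*\le Q^{-3}.$$

In this norm, $T'$ has Lipschitz constant at most $Q^2$ on the unit ball about $y$. Put $\gamma':=(1+\gamma)/2$ and $\delta:=Q^{-3}/(1-\gamma')$. On the ball of radius $2\delta$ about $y$, we have $|T'|_*\le\gamma'$. Consequently, $T$ is a contraction of the closed ball of radius $\delta$ into itself, and has a fixed point $x^*(z)$ there.

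If $|x_n-x^*|_*\le\delta$, then $|A_n|_*\le\gamma'$, and the identity (2.8) gives

$$|x_{n+1}-x^*|_*\le\Big(\gamma'+\frac{Q^2\delta}{2(1-\gamma')}\Big)|x_n-x^*|_*\le\frac{1+\gamma'}2|x_n-x^*|_*.$$

So all iterates are well defined, holomorphic and bounded by $\Lambda+2$ on $|z|<1/\rho$, and they converge uniformly there. The limit solves $x^*=T(x^*)$. Its Taylor series is therefore the formal solution, and in particular it does not depend on $\{m_n\}$.

Lemma 2.4 and Schwarz's lemma now give

$$\|x_n(1)-x^*(1)\|\le2(\Lambda+2)\rho^{e_n},$$

which is (2.1). The point $x^*(1)$ is a limit of real vectors, and $|G'(x^*(1))|_*\le\gamma'<1$ shows that $F'$ is invertible there. ∎

**REMARK 2.5.** For finite $m_n$, the residual is $r_n=G'(x_n)^{m_n}F(x_n)$. On $\mathcal E$ it tends to zero as $m_n\to\infty$, so (1.3) can always be met. Since one event serves all sequences $\{m_n\}$, we may choose each $m_n\ge1$ adaptively by (1.3), in any norm and with any $\eta_n\ge0$. If $\{\eta_n\}$ is bounded, then $\|F(x_{n+1})\|=O(\|F(x_n)\|^2)$, and the convergence is quadratic.

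We next locate the solution more precisely. Its even moments are asymptotically those of independent normal variables with means $b_i$ and variances $t_i^*$.

**THEOREM 2.6.** *Under the hypotheses of Theorem 2.2, for every multi-index $\nu\ne0$ and every nonrandom sequence $\{m_n\}$,*

$$\mathbb E[1_{\mathcal E}(x^*)^{2\nu}]=h_\nu(t^*)+o(1)u^\nu,\qquad \sup_n\mathbb E[1_{\mathcal E}x_n^{2\nu}]\le h_\nu(t^*)+o(1)u^\nu.$$

*Here $o(1)\to0$ as $N\to\infty$, uniformly for fixed $d,K,\lambda,\rho,|\nu|$.*

*Proof.* On $\mathcal E$, Cauchy's estimate shows that the terms of degree greater than $M$ in $x_n(1)$ or $x^*(1)$ have total norm at most $(\Lambda+2)\rho^M/(1-\rho)=o(1)$.

Fix $J$. By (2.9), its counterpart for $x_n$, and Hölder's inequality, we may truncate each series at degree $2J$ and then drop $1_{\mathcal E}$. This changes the moments by $O(\lambda_1^J)+o(1)$.

The resulting moments are at most $\sum_{|\sigma|\le4|\nu|J}\mathbb EX_\sigma$, where $\sigma$ ranges over $2\nu$-forests. For $x^*$, the moment is also at least $\sum_{|\sigma|\le2J}\mathbb EX_\sigma$. By Lemma 2.3, both sums equal

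$$\sum_\tau W_\tau+O(\lambda^J)+o(1)=h_\nu(t^*)+O(\lambda^J)+o(1).$$

Let $N\to\infty$ and then $J\to\infty$. ∎

Thus, below the threshold, each normalized coordinate of $x_n$ is bounded in probability, uniformly in $n$. Conversely, growth of $t_n$ forces growth of the iterates.

**PROPOSITION 2.7.** *Fix $d$, $K$, any $\lambda>0$, and finite $m_0,\dots,m_n$. There is $\varepsilon_0>0$, independent of $N$, with the following property. If (1.6), (1.8) and (1.9) hold with $\varepsilon\le\varepsilon_0$, and $t_{n,i}\ge u_i$, then*

$$\mathbb P\big((x_{n+1,i}-b_i)^2\ge t_{n,i}/3\big)\ge1/13.$$

*Proof.* By Lemma 2.4, $Y:=x_{n+1,i}-b_i$ is a linear combination, with coefficients in $[0,1]$, of the $X_\tau$ for trees of type $i$ with an inner root. Only trees of bounded size occur, and those of height at most $n$ have coefficient $1$.

Consider a simple content $\kappa$ whose roots all have type $i$. Type $i$ never occurs as a child, and every other type present occurs as a child of exactly one label. Hence the type of a node determines its depth, both in a forest of content $\kappa$ and in one of content $2\kappa$. Keeping only simple contents of height at most $n$ and using Lemma 2.3, we get

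$$\mathbb EY^2\ge t_{n,i}-O(\varepsilon).$$

In $\mathbb EY^4$, nonsimple contents contribute $O(\varepsilon)$. For a simple content $\kappa$, the four roots of a contributing forest carry two distinct labels, twice each. Every other type descends from just one of these labels. The two pairs of trees therefore involve disjoint sets of random variables, and the expectation factors. There are three possible pairings and all terms are nonnegative, so

$$\mathbb EY^4\le3(\mathbb EY^2)^2+O(\varepsilon).$$

Since $t_{n,i}\ge1$, the result follows for small $\varepsilon$ from the Paley–Zygmund inequality

$$\mathbb P\big(Y^2\ge\tfrac12\mathbb EY^2\big)\ge\frac{(\mathbb EY^2)^2}{4\,\mathbb EY^4}.\qquad∎$$

## 3. Special cases and applications

**3.1. Special case: square-free monomials.** Suppose that all $\mu_j\le1$ whenever $c_{i\mu}\ne0$. Then $h_\mu(q)=u^\mu$ for these $\mu$, and (1.8) becomes

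$$b_i^2+\lambda^{-1}\sum_\mu c_{i\mu}^2u^\mu\le u_i.$$

Apart from the margin $\lambda$, this is Cauchy's majorant system with every coefficient squared.

In particular, suppose that $G$ has no linear terms, that $|b_i|\le\alpha$, and that $\sum_{|\mu|=k}c_{i\mu}^2\le a_k$ for $2\le k\le d$, with the $a_k$ not all zero. Put $f(t):=\sum_ka_kt^k$ and $L:=f''$, and define $r_0>0$ by $f'(r_0)=1$. If

$$\alpha^2<\int_0^{r_0}uL(u)\,du=r_0-f(r_0),\tag{3.1}$$

then (1.8) holds with $q_i=r_0-\alpha^2$ and $\lambda=f(r_0)/(r_0-\alpha^2)<1$. Thus, subject to (1.9), Wang's criterion applies with $\alpha^2$ in place of $\alpha$, and with sums of squares in place of sums of absolute values.

**3.2. Application: Hammerstein systems.** Choose arbitrary sets $J_i\subseteq\{1,\dots,N\}$, each with $D$ elements. For $\beta>0$, consider

$$y_i=\beta+\frac1{\sqrt D}\sum_{j\in J_i}\xi_{ij}y_j^2,\qquad i=1,\dots,N.\tag{3.2}$$

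On constant vectors, $\Phi$ acts as $\varphi(t)=\beta^4+6\beta^2t+3t^2$. We have

$$\min_{t>0}\frac{\varphi(t)}t=\frac{\beta^2}{\beta_c^2},\qquad \beta_c:=(6+2\sqrt3)^{-1/2}=0.3250\ldots.$$

Conditions (1.8) and (1.9) hold with $q_i=\beta^2/\sqrt3$, $\lambda=\beta^2/\beta_c^2$ and $\varepsilon=\lambda/D$. Hence Theorem 2.2 applies, for large $N$, whenever $D\ge(\log N)^{13}$ and $\beta$ is fixed with

$$\beta<\beta_c.\tag{3.3}$$

If $\beta>\beta_c$, then $t_n\to\infty$ at a rate independent of $N$. By Proposition 2.7, for any fixed sequence of finite $m_n$ and any $H$, there is an $n$ such that $\mathbb P(|x_{n,i}|>H)\ge1/13$ for all $i$ and all large $D$.

For comparison, let $\xi_{ij}=\pm1$ and use any $\ell^p$ norm. Let $\ell$ be the least center-Lipschitz constant of $F'$ at $0$. Since $F$ is quadratic and $F'(0)=I$, the criteria in [1, 10, 15, 16] all require $2\ell\|b\|_p\le1$.

Some column of the matrix in (3.2) has at least $D$ nonzero entries. Testing $G'(y)v$ with $y=v$ the corresponding coordinate vector gives $\ell\ge2D^{1/p-1/2}$. Taking $y=1_{J_i}$ and $v_j=\xi_{ij}1_{J_i}(j)$ gives $\ell\ge2D^{1/2-2/p}$. Also $\|b\|_p\ge\beta D^{1/p}$ and $\max\{2/p-1/2,\ 1/2-1/p\}\ge1/6$. So, for every $p$ and every choice of signs, those criteria require

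$$\beta\le\tfrac14D^{-1/6}.\tag{3.4}$$

The ratio between the bounds in (3.3) and (3.4) tends to infinity.

Some logarithmic restriction on $\varepsilon$ is necessary. Split the system into $N/D$ separate full blocks, with $D=\lfloor(\tfrac12\log_2N)^{1/2}\rfloor$ dividing $N$. A given block has only plus signs with probability at least $N^{-1/2}$, so such a block exists with probability tending to $1$. Its equations reduce to $t=\beta+\sqrt D\,t^2$, which has no real solution for large $D$. Thus the exponent $4d+5$ in Theorem 2.2 cannot be replaced by a number below $1/2$.

**3.3. Application: an exact threshold for solvability.** Proposition 2.7 does not cover exact Newton steps. For a dense Gaussian matrix, we can show that the obstruction at $\beta_c$ is independent of the method. The proof uses the Kac–Rice approach, as in [4].

**PROPOSITION 3.1.** *In (3.2), let $D=N$, let the $\xi_{ij}$ be standard normal, and fix $\beta>0$. Put $U:=\{y:\|y\|_2^2\le N/4\}$. With probability tending to $1$ as $N\to\infty$:*

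(i) *if $\beta<\beta_c$, all the methods (1.7) converge to a solution in $U$;*

(ii) *if $\beta>\beta_c$, there is no solution in $U$.*

*Proof.* (i) Theorem 2.6 with $|\nu|=1,2$ shows that $\|x^*\|_2^2/N$ converges in probability to

$$\beta^2+t_1^*\le\beta^2(1+1/\sqrt3)<1/6.$$

(ii) Put $Z:=(\xi_{ij})/\sqrt N$, $a:=(y_j^2)_j$ and $v(y):=\|a\|_2^2/N$. With probability tending to $1$, we have $\|Z\|_2\le3$. Every solution then satisfies

$$\beta\le N^{-1/2}(\|y\|_2+3\|a\|_2)\le v(y)^{1/4}+3v(y)^{1/2}.$$

It is therefore enough to exclude solutions in $U':=\{y\in U:v(y)\ge v_0\}$, for a suitable $v_0=v_0(\beta)>0$.

For $y\ne0$, the vector $F(y)$ is normal with mean $y-b$ and covariance $v(y)I$. Let $p_v$ be the density of $\mathcal N(b,vI)$. The Kac–Rice formula for smooth Gaussian fields with nondegenerate values [2, Theorem 6.2 and Proposition 6.5] gives the expected number of zeros in $U'$ as

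$$\int_{U'}\mathbb E\big[|\det F'(y)|\ \big|\ F(y)=0\big]\,p_{v(y)}(y)\,dy.\tag{3.5}$$

Fix $y\in U'$ and write $\Delta(Z):=\det(I-2Z\operatorname{diag}y)$. Distinct monomials of this determinant are orthogonal, so

$$\mathbb E\Delta^2=\sum_{S\subseteq\{1,\dots,N\}}|S|!\prod_{j\in S}\frac{4y_j^2}N\le\sum_{k=0}^N\Big(\frac{4\|y\|_2^2}N\Big)^k\le N+1.$$

Since $\Delta$ is affine in each entry, $\mathbb E(\partial\Delta/\partial Z_{ij})^2\le N(N+1)$.

The conditional law of $Z$ in (3.5) is the unconditional law of $Z+\zeta a^{\mathsf T}$, where $\zeta:=(y-b-Za)/\|a\|_2^2$. The perturbation has rank at most one, so

$$\Delta(Z+\zeta a^{\mathsf T})=\Delta(Z)+\sum_{i,j}\zeta_ia_j\frac{\partial\Delta}{\partial Z_{ij}}(Z).$$

On $U'$ we have $\mathbb E(\zeta_ia_j)^2\le(y_i-\beta)^2/(Nv_0)+1/N=O(1)$. By the Cauchy–Schwarz inequality, the conditional expectation in (3.5) is $O(N^3)$.

On $U'$ we also have $v_0\le v(y)\le N$. Cover this range by $O(N\log N)$ intervals $[t/(1+1/N),t]$. When $v(y)$ lies in such an interval, $p_{v(y)}(y)\le2p_t(y)$. Its contribution to (3.5) is therefore at most

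$$O(N^3)\,\mathbb P\Big(\frac1N\sum_jY_j\le t\Big),$$

where the $Y_j$ are independent copies of $Y:=(\beta+\sqrt t\,g)^4$. Here $t\le(\beta_c/\beta)^2\,\mathbb EY$ and $\mathbb EY^2\le105(\mathbb EY)^2$. The inequality $e^{-s}\le1-s+s^2/2$ for $s\ge0$ and the exponential Markov inequality give

$$\mathbb P\Big(\frac1N\sum_jY_j\le t\Big)\le\exp\Big(-\frac{N(\mathbb EY-t)^2}{2\,\mathbb EY^2}\Big)\le\exp\Big(-\frac{N(1-\beta_c^2/\beta^2)^2}{210}\Big).$$

Thus (3.5) tends to zero. ∎
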